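\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mop}{\bar{\mathcal{T}}}
\newcommand{\err}{\mathcal{E}}

\title{Retrospective Knowledge without Mixing:\\ The Optimal Uniform Rate for Reverse General Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how soon a Reverse General Value Function (Reverse GVF) becomes an accurate description of an agent's past.
Zhang, Veeriah and Whiteson proved that, in an ergodic chain, the expected reverse return given the state at time $t$ tends to the Reverse GVF.
We show that this convergence does not require the chain to mix.
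With $n$ states, rewards bounded by one, and discounts at most $1-1/H$, the worst-case mean squared error at time $t$ is $\Theta(H^2\min\{1,n^{3/2}H/t\})$.
Averaged over the times in $[t,2t)$, it is $\Theta(H^2\min\{1,nH/t\})$.
The upper bounds hold for every finite chain, including reducible and periodic ones, and for every initial distribution.
They also hold for the whole conditional distribution of the reverse return.
At the cost of a logarithmic factor, they extend to all discount functions allowed in the original theorem.
\end{abstract}

\section{Introduction}
An agent that sees only its present state can still know a good deal about how it got there.
\citet{zhang2020} call this \emph{retrospective knowledge} and represent it with Reverse GVFs.
Their running example is a microdrone that wanders among several locations, spends energy on its moves, and recharges at one location.
A typical retrospective question is the following.
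\begin{question}\label{q:retro}
An inspection at time $t$ finds the microdrone at a given location. What is its expected energy use since its latest charge?
\end{question}
The exact answer depends on $t$ and on where the microdrone started.
A Reverse GVF depends on neither, and it can be learned by bootstrapping.
The main theorem of \citet{zhang2020} connects the two: if the chain is ergodic, the exact answer converges to the Reverse GVF.
Anyone who uses a Reverse GVF at a finite time, for instance to detect anomalies, faces a second question.
\begin{question}\label{q:time}
How large must $t$ be before the Reverse GVF answers Question~\ref{q:retro} accurately?
\end{question}
The existing proof replaces the state distribution in Bayes' rule by the stationary distribution, so it suggests waiting until the chain has mixed.
This wait can be arbitrarily long.
Suppose the microdrone patrols two rooms joined by a door that is rarely open.
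The mixing time tends to infinity as the door opens less often, while the number of states stays fixed.

In this paper, we answer Question~\ref{q:time} without reference to mixing.
For $n$ states and discount horizon $H$, a time of order $n^{3/2}H/\varepsilon^2$ always suffices to reduce the root mean squared error to a fraction $\varepsilon$ of the range of the return.
This order is necessary in the worst case.
If the inspection time is drawn uniformly from $[t,2t)$, the correct order is $nH/\varepsilon^2$.
The convergence theorem of \citet{zhang2020} is therefore uniform over chains, and in this form it needs no ergodicity assumption.

The main step is a result about Markov chains alone.
The law of the previous state given the present one approaches the stationary reverse kernel at a rate that depends only on $n$, however far the chain is from stationarity.

\section{Background}
We consider a Markov Decision Process (MDP) with a state space $\mathcal S$ of size $n$, a finite action space, a transition kernel $p$, a policy $\pi$, and a discount function $\gamma:\mathcal S\to[0,1]$.
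The state chain has transition matrix $P_\pi(s,y)\doteq\sum_a\pi(a|s)p(y|s,a)$, and $\mu_t$ denotes the law of $S_t$.
Given $(S_t,A_t)$, the reward $R_{t+1}$ is drawn from a fixed law, independently of the past and of $S_{t+1}$, and $|R_{t+1}|\le r_{\max}$.
Vectors are columns, inequalities between them are entrywise, and $\Gamma\doteq\mathrm{diag}(\gamma)$.
The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

When $P_\pi(s,y)>0$, let $\mathcal R(s,y)$ be the conditional law of the reward on a transition from $s$ to $y$.
Otherwise let $\mathcal R(s,y)$ be the point mass at zero.
Write $r_\pi(s,y)$ for its mean.
Given the state sequence, the rewards are independent with these laws.

The \emph{reverse return} is defined by $\bar G_0\doteq0$ and $\bar G_t\doteq R_t+\gamma(S_{t-1})\bar G_{t-1}$.
If $P_\pi$ is irreducible with stationary distribution $d_\pi$, its reverse kernel is
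\begin{equation}\label{eq:reverse}
\bar P_\pi(y,s)=d_\pi(s)P_\pi(s,y)/d_\pi(y).
\end{equation}
In terms of this kernel, the reverse Bellman operator of \citet{zhang2020} is
\begin{equation}\label{eq:operator}
\mop v\doteq\bar r_\pi+\bar P_\pi\Gamma v,\qquad \bar r_\pi(y)\doteq\sum_s\bar P_\pi(y,s)r_\pi(s,y).
\end{equation}
Their Theorem~1 assumes that the chain is ergodic and that $(I-P_\pi^\top\Gamma)^{-1}$ exists.
It states that $\mop$ contracts in some weighted maximum norm, and that its fixed point $\bar v_\pi=(I-\bar P_\pi\Gamma)^{-1}\bar r_\pi$, the Reverse GVF, satisfies $\E[\bar G_t\mid S_t=y]\to\bar v_\pi(y)$ for each $y$.
It gives no rate.

\section{Uniform Convergence to the Reverse General Value Function}
We first extend the operator to arbitrary chains.
For $0<\epsilon<1$, let $d^\epsilon$ be the stationary distribution of the positive matrix $P^\epsilon\doteq(1-\epsilon)P_\pi+\epsilon\one\one^\top/n$, and define
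\begin{equation}\label{eq:general}
\bar P_\pi(y,s)\doteq\lim_{\epsilon\downarrow0}d^\epsilon(s)P^\epsilon(s,y)/d^\epsilon(y).
\end{equation}
The limit exists because the expression is a bounded rational function of $\epsilon$.
It is a stochastic matrix, it does not depend on $\mu_0$, and it agrees with Eq~\eqref{eq:reverse} when $P_\pi$ is irreducible.
We keep the definition of $\mop$ in Eq~\eqref{eq:operator}, and we keep only the second half of the original assumption.
\begin{assumption}\label{a:inv}
The matrix $I-P_\pi^\top\Gamma$ is invertible.
\end{assumption}
We define the horizon and the error at time $t$ by
\begin{align*}
H_\pi&\doteq\max\big\{\|(I-\Gamma P_\pi)^{-1}\|_\infty,\ \|(I-\bar P_\pi\Gamma)^{-1}\|_\infty\big\},\\
\err_t&\doteq\sum_{y:\,\mu_t(y)>0}\mu_t(y)\big(\E[\bar G_t\mid S_t=y]-\bar v_\pi(y)\big)^2.
\end{align*}
For the microdrone, $H_\pi$ is, up to one step, the largest expected time to a charge, looking forward or backward.
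The quantity $\err_t$ is the mean squared error at the state that the inspection finds.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{a:inv}, $H_\pi$ is finite and $\mop$ is a contraction of modulus at most $1-1/H_\pi$ in a weighted maximum norm, with unique fixed point $\bar v_\pi=(I-\bar P_\pi\Gamma)^{-1}\bar r_\pi$.
For every initial distribution and every $t\ge1$,
\begin{equation}\label{eq:main}
\err_t\le C\,r_{\max}^2L^3\,\frac{n^{3/2}}{t},
\qquad
\frac1t\sum_{j=t}^{2t-1}\err_j\le C\,r_{\max}^2L^3\,\frac nt,
\end{equation}
where $L=H_\pi\log(2t)$.
If $\gamma(s)\le1-1/H$ for all $s$, then Eq~\eqref{eq:main} also holds with $L=H$.
\end{theorem}
In an ergodic chain $\mu_t(y)\to d_\pi(y)>0$, so Theorem~\ref{thm:main} implies the original theorem.
For one fixed ergodic chain the convergence is eventually geometric, but with constants that depend on the chain.
With $L=H$, the bounds in Eq~\eqref{eq:main} depend on the chain only through $n$.
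Appendix~\ref{sec:failure} shows that no such uniform bound holds for the largest error over states.
All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Optimality.}
If $\gamma\le1-1/H$, then trivially $\err_t\le4r_{\max}^2H^2$.
Together with this bound, Theorem~\ref{thm:main} is sharp in $n$, $H$ and $t$ simultaneously, even within the ergodic class.
\begin{theorem}\label{thm:lower}
Let $n\ge9$, $H\ge1$ and $t\ge1$.
For each of the inequalities
\[
\err_t\ge c_0H^2\min\Big\{1,\frac{n^{3/2}H}t\Big\},
\qquad
\frac1t\sum_{j=t}^{2t-1}\err_j\ge c_0H^2\min\Big\{1,\frac{nH}t\Big\},
\]
there are an MDP and an initial distribution for which it holds.
The MDP has one action, at most $n$ states, an ergodic chain, rewards in $\{0,1\}$, and constant discount $1-1/H$.
\end{theorem}

\paragraph{Distributional Convergence.}
Anomaly detection uses the law $\eta_t^y$ of $\bar G_t$ given $S_t=y$.
To describe its limit, run a chain $Y_0=y,Y_1,\dots$ with kernel $\bar P_\pi$ and, given this chain, draw independent rewards $\bar R_k\sim\mathcal R(Y_k,Y_{k-1})$.
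Let $\eta_\pi^y$ be the law of
\begin{equation}\label{eq:series}
\sum_{k\ge1}\Pi_k\bar R_k,\qquad \Pi_k\doteq\gamma(Y_1)\cdots\gamma(Y_{k-1}),\quad\Pi_1\doteq1.
\end{equation}
We compare laws in the Wasserstein distance $W_1$, the supremum of the difference of expectations over $1$-Lipschitz functions.
\begin{proposition}\label{prop:dist}
Under Assumption~\ref{a:inv}, the series in Eq~\eqref{eq:series} converges in $L^1$.
All bounds in Theorem~\ref{thm:main} remain true when $\err_j$ is replaced by $\sum_y\mu_j(y)W_1(\eta_j^y,\eta_\pi^y)^2$.
\end{proposition}
The distributional convergence result of \citet[Proposition~2]{zhang2020} assumes both ergodicity and $\mu_0=d_\pi$.
Proposition~\ref{prop:dist} needs neither.

\paragraph{Convergence of the Reverse Kernel.}
Both upper bounds come from the following result.
Let $P$ be a stochastic matrix on $n$ states with a strictly positive stationary distribution $d$; it may be reducible or periodic.
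Put $\bar P(y,s)\doteq d(s)P(s,y)/d(y)$, $\mu_t^\top\doteq\mu_0^\top P^t$, and
\[
h_t(\mu_0)\doteq\sum_{s,y}\Big(\sqrt{\mu_{t-1}(s)P(s,y)}-\sqrt{\mu_t(y)\bar P(y,s)}\Big)^2 .
\]
This is the squared Hellinger distance between the law of $S_{t-1}$ given $S_t$ and $\bar P(S_t,\cdot)$, averaged over $S_t$.
\begin{proposition}\label{prop:kernel}
For every $\mu_0$ and $t\ge1$, we have $h_t(\mu_0)\le Cn^{3/2}/t$ and $\sum_{k=t}^{4t}h_k(\mu_0)\le Cn$.
\end{proposition}
The proof compares both kernels with a third one, obtained by stopping the chain at a geometric time of mean $t$ and reversing it.
Along the reversed trajectory, we mark each visit with a probability that measures the disagreement with $\bar P$.
Between the first and last visits to any state there is at most one mark on average.
Erasing unmarked loops therefore leaves a walk through all the marks with expected length $O(n)$, which gives the second bound.
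For the first bound, we use this walk and entropy estimates on dyadic time scales to limit how much of the error can fall at a single time.

\section{Related Work}
Conditional expectations of discounted past quantities appear in off-policy learning through the followon trace \citep{sutton2016,zhang2019}, and the existence proof of \citet{zhang2020} is based on that work.
Related objects include density ratios \citep{hallak2017}, backward value functions for constrained MDPs \citep{satija2020}, and expected eligibility traces \citep{hasselt2021}.
\citet{morimura2010} and \citet{blier2021} work with the stationary reversed chain.
\citet{gupta2024} prove existence of the limit and contraction for backward and bidirectional value functions, again for ergodic chains.
The reverse return is also a random affine recursion in a Markovian environment.
For an ergodic environment with countably many states, \citet{alsmeyer2017} characterize when such recursions converge in law.
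These convergence results concern a fixed chain.
We know of no earlier rate for Reverse GVFs that is uniform over chains.

The closest work in method is that of \citet{norris2017}, who prove that a hitting time in an $n$-state chain equals $t$ with probability at most $n/t$.
We borrow their device of averaging the Markov property over an intermediate time (their Lemma~2.1).
The first half of our lower bound construction is their pure-birth chain (their Claim~4.1).
They also use loop erasure, which goes back to \citet{lawler1980}, and record a question of Holroyd on hitting probabilities of intervals; see \citet{chiclana2026} for further discussion.
Our Lemma~\ref{lem:window} is an interval estimate of this kind.
It serves only as a tool here, and we prove it in full.
Its use of the Cauchy--Schwarz inequality over at most $n$ jumps is in the spirit of \citet{aldous1987}.

Telescoping an entropy along a Markov chain, as in Lemma~\ref{lem:entropy}, is classical.
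Applied directly with $d$ as the reference measure, it gives $\sum_th_t(\mu_0)\le\mathrm{KL}(\mu_0\|d)$, and the right side is unbounded already for two states.
The weight in our contraction norm is the standard one for stochastic shortest path problems \citep{bertsekas1996}.

\section{Conclusion}
Reverse GVFs answer retrospective questions accurately after a time that depends only on the number of states and the horizon.
For discounts bounded away from one, we determined the worst-case error up to absolute constants, both at a fixed time and at a random time.
For discounts that may equal one, the upper and lower bounds differ by a factor of order $\log^3(2t)$ when $t\ge n^{3/2}H_\pi$, and we leave this gap open.

\appendix

\section{Failure of Uniform Convergence at Individual States}\label{sec:failure}
Take three states $x,y,o$, start at $x$, and let $\gamma=0$.
From $x$ the chain stays or moves to $y$ with equal probabilities.
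From $y$ it moves to $o$.
From $o$ it moves to $y$ with probability $\epsilon$, moves to $x$ with probability $\epsilon^2$, and otherwise stays.
Steps taken from $o$ have reward one, and all other steps have reward zero.
The chain is ergodic for $0<\epsilon<1/2$, and $\bar v_\pi(y)=1/(1+\epsilon)$.
For $t\ge1$ we have $\mu_t(y)\ge2^{-t}$, so $\E[\bar G_t\mid S_t=y]\le2^t\epsilon$.
At every fixed time, the error at $y$ therefore tends to one as $\epsilon\to0$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:dist}}
We use Proposition~\ref{prop:kernel}, which is proved independently in Appendix~\ref{sec:kernel}.

\begin{proof}
\emph{Contraction.}
The spectral radius of the substochastic matrix $\Gamma P_\pi$ is an eigenvalue, by the Perron--Frobenius theorem.
By Assumption~\ref{a:inv} it is less than one.
The reverse kernel of $P^\epsilon$, multiplied on the right by $\Gamma$, is similar to $(P^\epsilon)^\top\Gamma$.
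Letting $\epsilon\to0$ shows that $\bar P_\pi\Gamma$ and $\Gamma P_\pi$ have the same characteristic polynomial.
Both Neumann series therefore converge, and $1\le H_\pi<\infty$.

The vector $w\doteq(I-\bar P_\pi\Gamma)^{-1}\one$ satisfies $\one\le w\le H_\pi\one$ and $\bar P_\pi\Gamma w=w-\one\le(1-1/H_\pi)w$.
This proves the contraction in the norm $\max_y|v(y)|/w(y)$.
Also $\sum_k\E\Pi_k=w(y)$, so the series in Eq~\eqref{eq:series} converges in $L^1$.
Its mean is $\sum_{k\ge1}((\bar P_\pi\Gamma)^{k-1}\bar r_\pi)(y)=\bar v_\pi(y)$.
Since $W_1$ dominates the difference of means, it remains to prove the Wasserstein bounds.

\emph{Paths.}
For $\mu_j(y)>0$, let $\mathsf p_{j,k}^y$ be the law of $(S_{j-1},\dots,S_{j-k})$ given $S_j=y$, or the zero measure if $k>j$.
Let $\bar{\mathsf p}_k^y$ be the law of $(Y_1,\dots,Y_k)$ given $Y_0=y$.
Put $V_{j,k}\doteq\sum_y\mu_j(y)\|\mathsf p_{j,k}^y-\bar{\mathsf p}_k^y\|_1^2$.
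We claim that, for all $k\ge1$,
\begin{equation}\label{eq:paths}
V_{t,k}\le Cn^{3/2}k/t,\qquad \sum_{j=t}^{2t-1}V_{j,k}\le Cnk.
\end{equation}
For $k>t$ this follows from $V_{j,k}\le4$.
Let $k\le t\le j$, and first suppose that $P_\pi$ is irreducible.
The two laws give a path $(s_1,\dots,s_k)$ the weight $P_\pi(s_k,s_{k-1})\cdots P_\pi(s_1,y)$, multiplied by $\mu_{j-k}(s_k)/\mu_j(y)$ and by $d_\pi(s_k)/d_\pi(y)$ respectively.
Using $\|\mathsf p-\bar{\mathsf p}\|_1\le2\|\sqrt{\mathsf p}-\sqrt{\bar{\mathsf p}}\|_2$ and summing over the intermediate states gives
\[
V_{j,k}\le4\sum_{s,y}P_\pi^k(s,y)\Big(\sqrt{\mu_{j-k}(s)}-\sqrt{\mu_j(y)d_\pi(s)/d_\pi(y)}\Big)^2.
\]
The sum is $h_{\lfloor j/k\rfloor}(\mu_{j\bmod k})$ for the matrix $P_\pi^k$ and its stationary distribution $d_\pi$.
Since $\lfloor t/k\rfloor\ge t/(2k)$, Proposition~\ref{prop:kernel} gives the first bound in Eq~\eqref{eq:paths}.
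For $t\le j<2t$ we have $\lfloor t/k\rfloor\le\lfloor j/k\rfloor\le4\lfloor t/k\rfloor$.
Each of the $k$ residue classes of $j$ therefore contributes at most $Cn$, which gives the second bound.
For general $P_\pi$, apply these bounds to $P^\epsilon$ and let $\epsilon\to0$.
By Eq~\eqref{eq:general}, each term with $\mu_j(y)>0$ converges, and the remaining terms are nonnegative.

\emph{Returns.}
Regard $\Pi_k$ as a function of a path of length $k$, and put
\[
a_k(j,y)\doteq\sum_{\text{paths}}\Pi_k\,\big|\mathsf p_{j,k}^y-\bar{\mathsf p}_k^y\big|.
\]
Unrolling the recursion writes $\bar G_j$ as the first $j$ terms of the series in Eq~\eqref{eq:series}, with $S_{j-k}$ in place of $Y_k$.
Let $Z_k$ be the $k$-th partial sum of either series, and let $\psi$ be $1$-Lipschitz.
The conditional mean of $\psi(Z_k)-\psi(Z_{k-1})$ given the path is the same function in both cases, and its absolute value is at most $r_{\max}\Pi_k$.
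Summing over $k$ gives
\begin{equation}\label{eq:w1}
W_1(\eta_j^y,\eta_\pi^y)\le r_{\max}\sum_{k\ge1}a_k(j,y).
\end{equation}
Let $\|\cdot\|_*$ be the $L^2$ norm in $(j,y)$, where $y\sim\mu_j$ and either $j=t$ or $j$ is uniform on $\{t,\dots,2t-1\}$.
Let $\theta\doteq n^{3/2}/t$ in the first case and $\theta\doteq n/t$ in the second.
By Eq~\eqref{eq:w1} and the triangle inequality, it suffices to show that $\sum_k\|a_k\|_*\le C\sqrt\theta\,L^{3/2}$.

If $\gamma\le1-1/H$, Eq~\eqref{eq:paths} gives $\|a_k\|_*\le C(1-1/H)^{k-1}\sqrt{\theta k}$.
By the Cauchy--Schwarz inequality, $\sum_k(1-1/H)^{k-1}\sqrt k\le H^{3/2}$, as required.

In general, Eq~\eqref{eq:paths} still gives $\|a_k\|_*\le C\sqrt{\theta k}$.
For $M\in\{\Gamma P_\pi,\bar P_\pi\Gamma\}$, the vectors $M^i\one$ are nonincreasing in $i$ and sum to at most $H_\pi\one$.
Hence $\|M^i\|_\infty\le1/2$ at $i=\lfloor2H_\pi\rfloor$, and so $\|M^i\|_\infty\le2^{1-i/(2H_\pi)}$ for all $i$.
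Now $a_k$ is at most the sum of the integrals of $\Pi_k$ under $\mathsf p_{j,k}^y$ and $\bar{\mathsf p}_k^y$, both of which lie in $[0,1]$.
The first has $\mu_j$-average $\mu_{j-k+1}^\top(\Gamma P_\pi)^{k-1}\one$ if $k\le j$, and is zero otherwise.
The second equals $((\bar P_\pi\Gamma)^{k-1}\one)(y)$.
Thus $\|a_k\|_*^2\le8\cdot2^{-(k-1)/(2H_\pi)}$.
Splitting the sum at $k_1\doteq\lceil2H_\pi\log_2(2t)\rceil$ yields
\[
\sum_k\|a_k\|_*\le C\sqrt\theta\,k_1^{3/2}+CH_\pi/\sqrt t\le C\sqrt\theta\,\big(H_\pi\log(2t)\big)^{3/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $m\doteq\lfloor(n-1)/2\rfloor\ge4$ and $\gamma\doteq1-1/H$.
Arrange the states in the order $x_1,\dots,x_m,y_1,\dots,y_m,o$, and put $\mathcal Y\doteq\{y_1,\dots,y_m\}$.
The chain advances from $x_i$ to the next state with probability $\min\{1,m/(4t)\}$, and from $y_i$ with probability $1/H$; otherwise it stays.
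From $o$ it jumps to $x_1$ with probability $\epsilon^{m+1}$, jumps to $y_i$ with probability $\epsilon^{m+1-i}$, and otherwise stays.
Steps taken from $o$ have reward one, and all other steps have reward zero.
For $0<\epsilon<1/2$ the chain is ergodic.

The stationary flow from $o$ into $y_i$ is $d_\pi(o)\epsilon^{m+1-i}$.
By flow balance, the flow into $y_i$ from the preceding state is $d_\pi(o)\sum_{l=0}^{i-1}\epsilon^{m+1-l}$, which is smaller by a factor $O(\epsilon)$.
Hence $\bar P_\pi(y_i,y_i)=\gamma$, while $\bar P_\pi(y_i,o)\to1-\gamma$ and $\bar P_\pi(o,o)\to1$ as $\epsilon\to0$.
Since $0\le\bar v_\pi\le H$, the reverse Bellman equation gives $\bar v_\pi(o)\to H$ and
\[
\bar v_\pi(y_i)\to\frac{(1-\gamma)(1+\gamma H)}{1-\gamma^2}=\frac H{1+\gamma}\ge\frac H2.
\]
Write $\Pr_0$ for probabilities at $\epsilon=0$.
In that chain $o$ is absorbing, so $\bar G_j=0$ whenever $S_j\in\mathcal Y$.
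For each fixed time $j$ and fixed initial distribution, it follows that
\begin{equation}\label{eq:liminf}
\liminf_{\epsilon\to0}\err_j\ge\tfrac14H^2\Pr\nolimits_0(S_j\in\mathcal Y).
\end{equation}

Start the chain with $\epsilon=0$ at $x_1$.
The time $T$ at which it reaches $y_1$ has mean $\max\{m,4t\}$ and variance at most $16t^2/m$.
The time $T'$ that it spends in $\mathcal Y$ is independent of $T$, with mean $mH$ and variance at most $mH^2$.
By Chebyshev's inequality, each of the events $|T-\E T|\le6t/\sqrt m$ and $T'\ge mH/4$ has probability at least $1/2$.
The first event implies $T\ge t$.
So for each integer $1\le\ell\le\lceil mH/4\rceil$ there is a set of at most $12t/\sqrt m+\ell$ consecutive times, all at least $t$, over which $\Pr_0(S_j\in\mathcal Y)$ sums to at least $\ell/4$.

With $\ell=\lceil mH/4\rceil$, some time $j_0\ge t$ has $\Pr_0(S_{j_0}\in\mathcal Y)\ge c_0\min\{1,n^{3/2}H/t\}$.
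With $\ell=\min\{t,\lceil mH/4\rceil\}$, the set is covered by seven blocks of $t$ consecutive times.
One such block, beginning at some $j_0\ge t$, has average probability at least $\ell/(28t)\ge c_0\min\{1,nH/t\}$.
In either case, take the law of $S_{j_0-t}$ as the initial distribution and apply Eq~\eqref{eq:liminf} with $\epsilon$ small.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}\label{sec:kernel}
We begin with two lemmas about a substochastic matrix $Q$ on at most $n$ states, with spectral radius less than one.
The \emph{$Q$-chain} moves from $y$ to $s$ with probability $Q(y,s)$ and stops with the remaining probability.
A \emph{profile} is a sequence of nonnegative vectors $(u_k)_{k\ge0}$ with $u_{k+1}=Qu_k$ and $\sum_ku_k\le\one$.
Given a vector $g\ge0$ and a number $\delta\ge0$, define
\[
N_k(u,\delta)\doteq\sum_{y,s}g(y)Q(y,s)\Big(\sqrt{u_k(s)+\delta}-\sqrt{u_{k+1}(y)+\delta}\Big)^2 .
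\]

\begin{lemma}\label{lem:entropy}
Let $u$ be a profile, and suppose that $g^\top Q\le g^\top$, $g^\top u_j\le1$ and $u_j\le U\one$.
For every $\delta>0$ and integer $l\ge1$,
\begin{align}
\sum_{k\ge j}N_k(u,\delta)&\le\log(1+U/\delta),\label{eq:ent1}\\
\sum_{k=j}^{j+l-1}N_k(u,0)&\le\log(1+U/\delta)+\delta g^\top\one+l\delta\,g^\top(\one-Q\one).\label{eq:ent2}
\end{align}
\end{lemma}
\begin{proof}
For $\delta'\in\{0,\delta\}$ and $x\ge0$, let
\[
\phi(x)\doteq(x+\delta')\log\frac{x+\delta'}{\delta}-(x+\delta')+\delta .
\]
In both cases $\phi(0)=\delta-\delta'$ and $0\le\phi(x)\le x\log(1+x/\delta)+\phi(0)$.
The elementary inequality $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$ shows that every bounded random variable $X\ge0$ satisfies
\[
\E\big(\sqrt{X+\delta'}-\sqrt{\E X+\delta'}\big)^2\le\E\phi(X)-\phi(\E X).
\]
For each $y$, let $X$ equal $u_k(s)$ with probability $Q(y,s)$ and zero with the remaining probability.
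Its mean is $u_{k+1}(y)$.
Multiplying by $g(y)$, summing, and using $g^\top Q\le g^\top$, we obtain
\[
N_k(u,\delta')\le g^\top\phi(u_k)-g^\top\phi(u_{k+1})+\phi(0)\,g^\top(\one-Q\one).
\]
Sum over $k$ and use $g^\top\phi(u_j)\le\log(1+U/\delta)+\phi(0)g^\top\one$.
\end{proof}

\begin{lemma}\label{lem:window}
For every profile $f$, integer $b\ge\sqrt n$ and $k\ge0$,
\[
\frac1b\sum_{a=0}^{b-1}f_{k+a}\le\frac{33\sqrt n}{k+1}\,\one .
\]
\end{lemma}
\begin{proof}
Call the left side $u_k$.
Then $u$ is a profile, and $\sum_k|u_{k+1}(y)-u_k(y)|\le2/b$ for all $y$.
Since $u_k$ decays geometrically, $K\doteq\max_{k,y}(k+1)u_k(y)$ is attained, say at $(k_*,y_*)$.
We may assume $K>0$.
Put
\[
j\doteq\lfloor k_*/2\rfloor,\qquad\delta\doteq\frac K{2(k_*+1)},\qquad\psi(x)\doteq\max\{x-\delta,0\}.
\]
Then $u_j\le4\delta\one$.

Run the $Q$-chain from $y_*$, and let $\mathcal V$ be the set of states that it visits.
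For $j\le k\le k_*$ we have $2\delta=(Q^{k_*-k}u_k)(y_*)\le\E\max_{y\in\mathcal V}u_k(y)$.
There are at least $(k_*+1)/2$ such $k$, so
\begin{equation}\label{eq:range}
\frac K4\le\E\sum_{k\ge j}\max_{y\in\mathcal V}\psi(u_k(y)).
\end{equation}
The transitions $(y,s)$ by which new states $s$ are first entered form a tree $\mathcal F$ on $\mathcal V$, rooted at $y_*$, with fewer than $n$ edges.
Hence
\[
\max_{y\in\mathcal V}\psi(u_k(y))\le\psi(u_k(y_*))+\sum_{(y,s)\in\mathcal F}|\psi(u_k(s))-\psi(u_k(y))|.
\]
Let $\kappa(y,s)\doteq\sum_{k\ge j}(\sqrt{u_k(s)+\delta}-\sqrt{u_{k+1}(y)+\delta})^2$.
For $x,x'\ge0$,
\[
|\psi(x)-\psi(x')|\le\sqrt{8(x+x')}\,\big|\sqrt{x+\delta}-\sqrt{x'+\delta}\big|,
\]
because the left side is at most $|x-x'|$ and vanishes unless $\max\{x,x'\}>\delta$.
Inserting $u_{k+1}(y)$ and applying the Cauchy--Schwarz inequality in $k$ gives
\[
\sum_{k\ge j}|\psi(u_k(s))-\psi(u_k(y))|\le4\sqrt{\kappa(y,s)}+2/b .
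\]
Let $g(y)$ be the expected number of visits to $y$.
Then $g^\top Q\le g^\top$ and $g^\top u_j=\sum_{i\ge0}u_{j+i}(y_*)\le1$.
An edge $(y,s)$ belongs to $\mathcal F$ with probability at most $g(y)Q(y,s)$, so Eq~\eqref{eq:ent1} gives $\E\sum_{\mathcal F}\kappa\le\log5$.
Substituting into Eq~\eqref{eq:range} and applying the Cauchy--Schwarz inequality over the edges,
\[
K/4\le1+2n/b+4\sqrt{n\log5}\le\tfrac{33}4\sqrt n .\qedhere
\]
\end{proof}

We now fix $P$, $d$, $\mu_0$ and $t$ as in Proposition~\ref{prop:kernel}, and set
\[
z\doteq\frac t{t+1},\qquad g\doteq\sum_{k\ge0}z^k\mu_k .
\]
Since $d>0$, all communicating classes are closed.
The support of $g$ is a union of classes, so we may delete the other states without changing $h_k(\mu_0)$.
On the remaining states, define
\[
Q(y,s)\doteq\frac{z\,g(s)P(s,y)}{g(y)},\qquad
f_k(y)\doteq\frac{z^k\mu_k(y)}{g(y)},\qquad
\omega(y)\doteq1-\sum_s\sqrt{Q(y,s)\bar P(y,s)} .
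\]
The row sums of $Q$ are $1-\mu_0(y)/g(y)$, and $Q$ is similar to $zP^\top$.
The sequence $f$ is a profile, $0\le\omega\le1$, and
\begin{equation}\label{eq:identities}
g^\top Q=zg^\top,\qquad g^\top\one=t+1,\qquad g^\top(\one-Q\one)=1,\qquad g^\top f_k=z^k .
\end{equation}
The next lemma removes all dependence on $d$.

\begin{lemma}\label{lem:walk}
There are a vector $c$, a nonnegative matrix $J$, and probability vectors $\alpha,\beta$ such that, for all $y$ and $s$,
\begin{gather*}
g(y)\omega(y)\le c(y)\le3,\qquad J(y,s)\le g(y)Q(y,s),\\
c(y)=\alpha(y)+\sum_{s'}J(y,s'),\qquad c(s)=\beta(s)+\sum_{y'}J(y',s).
\end{gather*}
\end{lemma}
\begin{proof}
Start the $Q$-chain from $\beta\doteq g/(t+1)$.
By Eq~\eqref{eq:identities}, it visits $y$ on average $g(y)$ times, and it moves from $y$ to $s$ on average $g(y)Q(y,s)$ times.
Given the trajectory, mark each visit to a state $y$ independently with probability $\omega(y)$.
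Within each maximal run of unmarked visits, erase loops in the order in which they close.
This replaces the run by a path with no repeated states that has the same endpoints and uses only transitions of the run.
Keep all marked visits and the transitions adjacent to them.

For the resulting walk, let $c$ be the expected visit counts, $J$ the expected transition counts, and $\alpha$ the law of the last state.
Its first state has law $\beta$.
Every assertion except $c\le3$ follows from the construction.

Fix $y$, and let $M_y$ be the number of marks from the first to the last visit to $y$ in the original trajectory, inclusive, with $M_y=0$ if there is no visit.
There are at most $M_y$ marked visits to $y$.
At most $1+M_y$ unmarked runs contain $y$, and each contributes at most one visit after erasure.
Hence $c(y)\le1+2\E M_y$.

To bound $\E M_y$, put $\zeta\doteq\sqrt{d/g}$.
Substituting the definitions gives, for all states $x,s$,
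\[
Q(x,s)\zeta(s)=\sqrt z\,\zeta(x)\sqrt{Q(x,s)\bar P(x,s)},
\]
and therefore $Q\zeta\le\zeta-\omega\zeta$, where the product is entrywise.
In particular, $\zeta$ evaluated along the $Q$-chain, and set to zero after the chain stops, is a nonnegative supermartingale.
So the chain started at $s$ visits $y$ with probability at most $\zeta(s)/\zeta(y)$.
Apply the Markov property at the first visit to $y$ and again at the time of a mark:
\[
\E M_y\le\sum_{i\ge0}\sum_sQ^i(y,s)\,\omega(s)\frac{\zeta(s)}{\zeta(y)}
\le\frac1{\zeta(y)}\sum_{i\ge0}\big(Q^i\zeta-Q^{i+1}\zeta\big)(y)=1 .\qedhere
\]
\end{proof}

From now on, let $b$ be the power of two with $\sqrt n\le b<2\sqrt n$, and let $\delta\doteq33\sqrt n/t$.
Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:window}
\sum_{a=0}^{b-1}f_{k+a}\le b\delta\,\one\le\frac{66n}t\,\one\qquad(k\ge t-1).
\end{equation}

\begin{lemma}\label{lem:envelope}
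We have $\sum_{k=t}^{4t}h_k(\mu_0)\le Cn$.
Moreover, there are numbers $q_k\ge0$, for $k\ge t$, such that $\sum_kq_k\le C\sqrt n$ and
\[
h_k(\mu_0)\le\frac{Cn^{3/2}}t+\sum_{a=0}^{b-1}q_{k+a}\qquad(t\le k\le4t).
\]
\end{lemma}
\begin{proof}
By the definitions,
\[
z^kh_k(\mu_0)=\sum_{y,s}g(y)\Big(\sqrt{Q(y,s)f_{k-1}(s)}-\sqrt{\bar P(y,s)f_k(y)}\Big)^2 .
\]
Insert $\sqrt{Q(y,s)f_k(y)}$ between the two terms.
Using $\sum_s(\sqrt{Q(y,s)}-\sqrt{\bar P(y,s)})^2\le2\omega(y)$, Lemma~\ref{lem:walk}, and $z^{4t}\ge e^{-4}$, we obtain
\begin{equation}\label{eq:split}
h_k(\mu_0)\le e^4\big(2N_{k-1}(f,0)+4c^\top f_k\big)\qquad(t\le k\le4t).
\end{equation}
Apply Eq~\eqref{eq:ent2} with $j=t-1$, $l=3t+1$, $U=66n/t$, and $1/t$ in place of $\delta$.
By Eqs~\eqref{eq:identities} and~\eqref{eq:window},
\begin{equation}\label{eq:noise}
\sum_{k=t}^{4t}N_{k-1}(f,0)\le\log(1+66n)+6 .
\end{equation}
Since $\sum_kc^\top f_k\le3n$, the first assertion follows.

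For the second assertion, let $\sigma$ range over $1,2,4,\dots,b$, and define
\[
u_k^\sigma\doteq\frac1\sigma\sum_{a=0}^{\sigma-1}f_{k+a},\qquad
\xi_k^\sigma\doteq\sqrt{c^\top(u_k^\sigma+\delta\one)},\qquad
\Delta_k^\sigma\doteq|\xi_k^\sigma-\xi_{k+1}^\sigma| .
\]
Each $u^\sigma$ is a profile with $g^\top u_k^\sigma\le1$, and Eq~\eqref{eq:window} gives $u_k^\sigma\le(b/\sigma)\delta\one$ for $k\ge t$.
The two expressions for $c$ in Lemma~\ref{lem:walk} show that
\begin{align*}
(\xi_k^\sigma)^2&=\sum_{y,s}J(y,s)\big(u_k^\sigma(s)+\delta\big)+\big(\beta^\top u_k^\sigma+\delta\big),\\
(\xi_{k+1}^\sigma)^2&=\sum_{y,s}J(y,s)\big(u_{k+1}^\sigma(y)+\delta\big)+\big(\alpha^\top u_{k+1}^\sigma+\delta\big).
\end{align*}
View $\xi_k^\sigma$ and $\xi_{k+1}^\sigma$ as Euclidean norms of vectors with one coordinate for each pair $(y,s)$ and one extra coordinate.
The reverse triangle inequality and $J(y,s)\le g(y)Q(y,s)$ give
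\[
(\Delta_k^\sigma)^2\le N_k(u^\sigma,\delta)+\beta^\top u_k^\sigma+\alpha^\top u_{k+1}^\sigma .
\]
Hence, by Eq~\eqref{eq:ent1},
\begin{equation}\label{eq:scale}
\sum_{k\ge t}(\Delta_k^\sigma)^2\le\log(1+b/\sigma)+2 .
\end{equation}

The number $(\xi_k^{2\sigma})^2$ is the average of $(\xi_k^\sigma)^2$ and $(\xi_{k+\sigma}^\sigma)^2$.
Thus $\xi_k^{2\sigma}\ge\min\{\xi_k^\sigma,\xi_{k+\sigma}^\sigma\}\ge\xi_k^\sigma-\sum_{a=0}^{\sigma-1}\Delta_{k+a}^\sigma$, and iterating gives
\[
\xi_k^1\le\xi_k^b+\sum_{\sigma<b}\sum_{a=0}^{\sigma-1}\Delta_{k+a}^\sigma .
\]
For $k\ge t$ we have $(\xi_k^b)^2\le6n\delta$.
Apply the Cauchy--Schwarz inequality to the double sum with weights $\sigma^{-1/2}$, whose total is $\sum_{\sigma<b}\sqrt\sigma\le3\sqrt b$.
This yields
\begin{equation}\label{eq:chaining}
c^\top f_k\le(\xi_k^1)^2\le12n\delta+6\sum_{a=0}^{b-1}\sum_{\sigma<b}\sqrt{b\sigma}\,(\Delta_{k+a}^\sigma)^2 .
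\end{equation}
Define
\[
q_k\doteq e^4\Big(2N_{k-1}(f,0)\,\mathbb I_{k\le4t}+24\sum_{\sigma<b}\sqrt{b\sigma}\,(\Delta_k^\sigma)^2\Big).
\]
Eqs~\eqref{eq:split} and~\eqref{eq:chaining} give the stated bound on $h_k(\mu_0)$.
By Eqs~\eqref{eq:noise} and~\eqref{eq:scale},
\[
\sum_{k\ge t}q_k\le C\log(2n)+Cb\sum_{i\ge1}2^{-i/2}\big(\log(1+2^i)+2\big)\le C\sqrt n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
The bound on the sum is the first assertion of Lemma~\ref{lem:envelope}.
It remains to bound $h_T(\mu_0)$ at a single time $T$.
Since $h_T\le2$, we may assume $T\ge3$.
Put $t\doteq\lfloor T/3\rfloor$.
For $t\le k<2t$, the time $T-k$ lies in $[t,4t]$.

The function $(\sqrt a-\sqrt{a'})^2$ is jointly convex, so $h_k$ is convex in the initial distribution.
Writing $\mathbf e_x$ for the point mass at $x$, we have
\[
h_T(\mu_0)=h_k(\mu_{T-k})\le\sum_x\mu_{T-k}(x)\,h_k(\mathbf e_x).
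\]
Let $(q_l^x)_{l\ge t}$ be the sequence given by Lemma~\ref{lem:envelope} for the initial distribution $\mathbf e_x$.
Averaging over $t\le k<2t$ gives
\[
h_T(\mu_0)\le\frac{Cn^{3/2}}t+\frac1t\sum_x\sum_{l\ge t}q_l^x\sum_{\substack{t\le k<2t\\ l-b<k\le l}}\mu_{T-k}(x).
\]
The innermost sum involves at most $b$ consecutive times in $[t,4t]$.
Let $g$ and $f$ be built from the original initial distribution $\mu_0$.
If $g(x)=0$, that sum vanishes.
Otherwise $\mu_i(x)\le e^4g(x)f_i(x)$ for $i\le4t$, and Eq~\eqref{eq:window} bounds the sum by $66e^4g(x)n/t$.
Finally, $\sum_lq_l^x\le C\sqrt n$ and $\sum_xg(x)=t+1$, so
\[
h_T(\mu_0)\le\frac{Cn^{3/2}}t+\frac1t\cdot C\sqrt n\cdot(t+1)\cdot\frac{66e^4n}t\le\frac{Cn^{3/2}}T .\qedhere
\]
\end{proof}

\end{document}
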